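# THE ENERGY OF REMATCHING THE POSTERIOR MEAN: SHARP BOUNDS AND A THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior Transport Matching (PTM) makes an inexact map sample a posterior by changing the law of its input. Its theory assumes that this change has finite energy. We determine the worst-case energy for the exact posterior-mean map, measured as the relative entropy of one transition with respect to Gaussian noising of variance $t$. Among posteriors on $\mathbb R^n$ whose score has $L^4$ norm at most $L/\sqrt t$, where $L\ge C\sqrt n$, the largest energy is of order
$$L^2\big(1+(n-2)_+\log L\big)^2,$$
with absolute constants. Finite Fisher information guarantees finite energy if and only if $n\le2$. In every higher dimension we construct a smooth, positive, light-tailed posterior of finite Fisher information whose energy is infinite at every noise level. A finite $|S|^2\log^2|S|$ moment of the score $S$ suffices in all dimensions, and for $n\ge3$ no convex moment of smaller order does. The cost comes from insisting on the exact mean. On the same class, the mean map of a target perturbed by $e^{-n}$ in total variation reproduces the original posterior with energy $O(n\log L)$.

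## 1 INTRODUCTION

The posterior mean is the quantity that denoiser-based inverse solvers try to compute. Applied to a noised posterior sample, it returns a law that is too concentrated. PTM (Anonymous, 2027) proposes to keep such a map and repair its input. A *compatible* input law is one that the map sends to the posterior, and *rematching* is a stochastic transition that supplies it. The motivating example is the mean map of a Gaussian, which is repaired by enlarging the input variance.

PTM characterizes the cheapest repair, provided that one of finite energy exists. This proviso is a hypothesis of both its Theorem 1 and its entropy projection (Appendix D.1). We ask how far the Gaussian example extends. When can the mean map be repaired at finite cost, and how large can the cost be?

For a Gaussian, the cost is at most the noise variance times the Fisher information. We find that this bound survives, up to constants, for all posteriors on the line and in the plane. It fails from dimension three onward, because a convex cone can then have infinitely many faces. Our contributions are:

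- **Worst-case energy.** Under a fourth-moment bound $L\ge C\sqrt n$ on the normalized score, we determine the energy of one transition up to absolute constants, jointly in $n$ and $L$. For $n\ge3$, the lower bound also holds for samplers with total variation error $1/2$.
- **A threshold for finite energy.** Finite Fisher information suffices exactly when $n\le2$. For $n\ge3$, we identify the optimal convex moment condition on the score. Our counterexample excludes both forms of rematching in PTM, at all noise levels.
- **A cheaper map.** For every posterior of finite Fisher information, a small perturbation of the mean map has energy logarithmic in the Fisher information.

The proofs study the inverse of the denoiser through its implicit regularizer (Gribonval, 2011). The gradient of this regularizer is the *prior force* of Liang et al. (2026). To our knowledge, its integrability under the data law at a fixed noise level has not been determined before. Appendix F discusses earlier work and the sources of our techniques.

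## 2 BACKGROUND AND MOTIVATION: THE COST OF A COMPATIBLE LAW

Fix the observation. The posterior $\pi$ has density $p\in W^{1,1}(\mathbb R^n)$ and score $S=\nabla p/p$. Throughout, we assume finite Fisher information, $I(\pi)=\mathbb E|S|^2<\infty$. Expectations are under $\pi$ unless stated otherwise. The letters $c,C$ denote positive absolute constants. For $Z\sim\pi$ and independent $\xi\sim\mathcal N(0,\mathrm{Id})$, the mean map is
$$m_t(x)=\mathbb E[Z\mid Z+\sqrt t\,\xi=x].$$

**Energy of a transition.** For an incoming law $\rho$, a Markov kernel $K$ and a map $\Psi$, define
$$\mathrm{Cost}_t(\rho,K)=\int\mathrm{KL}\big(K(z,\cdot)\,\|\,\mathcal N(z,t\,\mathrm{Id})\big)\,\rho(\mathrm dz),$$
$$\mathcal E_t(\pi;\Psi)=\inf\{\mathrm{Cost}_t(\pi,K):\Psi_\#(\pi K)=\pi\}.\tag{1}$$
This is the entropy projection (D.1) of PTM with incoming law $\pi$. Write $\mathcal E_t(\pi)=\mathcal E_t(\pi;m_t)$.

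By Girsanov's theorem and data processing, the transition of $\mathrm dX_s=u_s\mathrm ds+\mathrm dW_s$ over $[0,t]$ costs at most $\frac12\mathbb E\int_0^t|u_s|^2\mathrm ds$ (Léonard, 2012). Lower bounds on (1) therefore also apply to the minimum-energy diffusion of PTM.

**The compatible law is unique.** Let $\Omega$ be the interior of the convex hull of the support, so that $\pi(\Omega)=1$. The map $m_t$ is a diffeomorphism from $\mathbb R^n$ onto $\Omega$ (Appendix A). Write
$$m_t^{-1}(z)=z+t\,\theta_t(z).\tag{2}$$
The only compatible input law is that of $Z+t\theta_t(Z)$.

**The Gaussian benchmark.** For $\pi=\mathcal N(0,v\,\mathrm{Id})$, we have $\theta_t(z)=z/v=-S(z)$. The compatible variance at level $s$ is $(v+s)^2/v$. It is produced by the drift $u_s(x)=\frac{v+2s}{2(v+s)^2}x$, which satisfies $\mathbb E|u_s|^2\le n/v$. Hence $\mathcal E_t(\pi)\le tI(\pi)/2$.

## 3 MAIN RESULTS

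### 3.1 THE WORST CASE

**Theorem 1 (Worst-case rematching energy).** *There is an absolute constant $C_0$ such that, for all $n\ge1$, $t>0$ and $L\ge C_0\sqrt n$,*
$$c\,L^2\big(1+(n-2)_+\log L\big)^2\le\sup_{\pi:\ t^2\mathbb E|S|^4\le L^4}\mathcal E_t(\pi)\le C\,L^2\big(1+(n-2)_+\log L\big)^2.$$
*For $n\ge3$, the lower bound is attained by a smooth, compactly supported $\pi$. For this $\pi$, it holds for $\mathrm{Cost}_t(\rho,K)$ whenever $\rho$ is supported in $\overline\Omega$ and $\mathrm{TV}\big((m_t)_\#(\rho K),\pi\big)\le1/2$.*

Every output of the mean map lies in $\Omega$. The last statement therefore covers the final transition of any sampler that alternates mean maps with rematching, whatever its earlier steps. For an isotropic Gaussian, the range $L\ge C_0\sqrt n$ means that the noise variance is at least a constant multiple of the posterior variance.

### 3.2 WHEN THE ENERGY IS FINITE

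**Theorem 2 (Upper bounds).** *Let $t>0$ and $Y=1+\sqrt t\,|S|$.*

*(a) If $n\le2$, then $\mathcal E_t(\pi)+t\,\mathbb E|\theta_t|^2\le C\,(1+tI(\pi))$.*

*(b) In every dimension, $\mathcal E_t(\pi)+t\,\mathbb E|\theta_t|^2\le Cn^2\,\mathbb E\big[Y^2\log^2(2nY)\big]$.*

Neither part assumes log-concavity, positivity or a moment of $Z$. The next theorem shows that the logarithm in (b) is necessary.

**Theorem 3 (Infinite energy).** *Let $n\ge3$. Let $\Phi\ge0$ be convex and nondecreasing on $[0,\infty)$, with $\Phi(u)=o(u^2\log^2u)$ as $u\to\infty$. There is a strictly positive $C^\infty$ density with*
$$I(\pi)<\infty,\qquad\mathbb E\,\Phi(|S|)<\infty,\qquad\mathbb E\,e^{|Z|^3}<\infty,$$
*such that $\mathbb E|\theta_t|^2=\infty$ for every $t>0$. At every noise level, no finite-cost kernel and no finite-energy unit diffusion reaches the compatible law from an incoming law with finite second moment.*

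Thus the finite-energy hypotheses of PTM fail for the mean maps of this $\pi$, on every time interval. Its tails are light enough that $p$ divided by any linear Gaussian likelihood is integrable. So $\pi$ is the posterior of a proper prior for any prescribed linear Gaussian observation.

### 3.3 A PERTURBED MAP

**Proposition 4 (Logarithmic energy).** *Let $0<\lambda\le1/2$, and let $m_t'$ be the mean map of $\pi'=(1-\lambda)\pi+\lambda\,\pi*\mathcal N(0,t\,\mathrm{Id})$. Then*
$$\mathcal E_t(\pi;m_t')\le C\big(n\log(2n+tI(\pi))+\log(1/\lambda)\big),\qquad\mathbb E\,|(m_t'-m_t)(Z+\sqrt t\,\xi)|^2\le Cnt\sqrt\lambda.$$

The target is still exactly $\pi$. Take $n\ge3$ and $\lambda=e^{-n}$. On the class of Theorem 1, the worst-case energy falls from order $n^2L^2\log^2L$ to $O(n\log L)$, although the two maps are exponentially close on noised samples. This is an existence statement. We do not show how to evaluate $m_t'$ from a frozen denoiser.

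## 4 CONSTRUCTIONS

### 4.1 A RING ON A CONE

Let $n\ge3$ and write points as $(y,h)\in\mathbb R^{n-1}\times\mathbb R$. For $0<\epsilon\le c_0/\sqrt n$, where $c_0$ is a small absolute constant, put
$$k=n-2,\qquad a=\sqrt n,\qquad\delta=\sqrt{\epsilon/a},\qquad M=k\log(1/\delta),\qquad\kappa(y,h)=|y|-h.$$
Fix an even smooth density $\varphi$ supported in $[-1,1]$ with $\int|\varphi'/\varphi|^4\varphi<\infty$. Let $U_1,\dots,U_n$ be independent with density $\varphi$, and let $\omega$ be independent and uniform on the sphere $\mathbb S^k$. Define three laws:

- the *tip* $\sigma_0$, the law of $(0,20\epsilon)+\epsilon n^{-1/2}(U_1,\dots,U_n)$;
- the *ring* $\sigma_1$, the law of $\big((a+\epsilon U_1)\omega,\ a+\epsilon U_2\big)$;
- the *far ring* $\sigma_2$, the law of $\big((4a+\epsilon U_1)\omega,\ 4a+20\epsilon+\epsilon U_2\big)$.

The *block* is
$$\sigma=(1-2e^{-n})\sigma_1+e^{-n}(\sigma_0+\sigma_2).\tag{3}$$
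It is supported in the ball of radius $6\sqrt n$. On the ring, $|\kappa|\le2\epsilon$. On the other two parts, $\kappa\le-18\epsilon$.

**Lemma 5 (Displacement on the ring).** *Let $s=M/(16\epsilon)$. Suppose that $\pi=\alpha\sigma+\beta$, where $\alpha>0$ and $\beta$ is a nonnegative measure with $\int e^{s\kappa}\mathrm d\beta\le\alpha e^{-2M}$. If $M\ge80n(1+1/t)$, then*
$$|\theta_t(z)|\ge\frac{M}{100\,\epsilon}\qquad\text{for all }z\in\Omega\cap\operatorname{supp}\sigma_1.$$

The ring consists of about $e^M$ angular cells. To have its mean at a point of the ring, a conditional law must select one cell, which costs about $M$ in entropy. A point only $O(\epsilon)$ further inside the cone is an average of the tip, with weight $3/4$, and one cell of the far ring, with weight $1/4$. This costs about $M/4$. The implicit regularizer therefore changes by order $M$ over a distance of order $\epsilon$, while the score has size $1/\epsilon$. One tip serves all the cells. In the plane, a tip can serve only two directions.

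### 4.2 THE NUMERICAL MAP OF PTM

The lower bounds also apply to the complete map in Algorithm 1 of PTM, when its denoiser is exact. Consider inpainting with $n\ge3$ missing coordinates. Take a product prior whose missing block has the law $\pi$ of Theorem 1 or 3. The denoiser Jacobian is block diagonal, so every candidate correction changes only observed coordinates. For any GMRES budget and any outcome of the acceptance test, the missing block of the output is $m_t$ applied to the missing block of the input. The posterior marginal of that block is $\pi$. The proofs in Appendix B use only this block, so their conclusions hold unchanged.

## 5 CONCLUSION

Rematching the posterior mean is controlled by Fisher information in dimensions one and two. In higher dimensions, the worst case loses a squared dimension and a squared logarithm, and the energy can be infinite for smooth posteriors. A slightly perturbed map avoids the loss.

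Our upper bounds concern one unrestricted transition. They do not bound the action along an entire curve of compatible laws, and they do not provide an algorithm. The hard posteriors are constructed, and we make no claim about trained image models.

## A CONDITIONAL MOMENTS AND TRANSITION COST

The function $\Lambda(\eta)=\log\int e^{\eta\cdot w-|w|^2/2t}\pi(\mathrm dw)$ is finite everywhere, and $m_t(x)=\nabla\Lambda(x/t)$. Suppose that a log-Laplace transform is finite on $\mathbb R^n$ and its measure has a density. Then its gradient is a diffeomorphism onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, Chapter 9). This gives (2).

Write $\theta=\theta_t$. With $\Lambda^*$ the Legendre transform, define for $z\in\Omega$
$$f(z)=\Lambda^*(z)-\frac{|z|^2}{2t},\qquad\ell_z(w)=f(z)+\theta(z)\cdot(w-z)-\frac{|w-z|^2}{2t}.$$
Then $\nabla f=\theta$ and $\nabla\theta\succeq-\mathrm{Id}/t$. We use four standard facts.

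**(F1)** The measure $e^{\ell_z}\pi$ is the conditional law of $Z$ given the input $m_t^{-1}(z)$. It has mass one, mean $z$, and covariance $\Sigma(z)=t\nabla m_t(m_t^{-1}(z))$.

**(F2)** For $z,z'\in\Omega$, we have $f(z')\ge\ell_z(z')$. This is the convexity of $\Lambda^*$.

**(F3)** For every $v\in\mathbb R^n$, we have $e^{-f(z)}\le\int e^{v\cdot(w-z)}\pi(\mathrm dw)$. To see this, take $\eta=v+z/t$ in the definition of $\Lambda^*$ and drop the factor $e^{-|w-z|^2/2t}$.

**(F4)** A compactly supported law $\mu\ll\pi$ has its mean $z$ in $\Omega$, and
$$f(z)\le\mathrm{KL}(\mu\|\pi)+\frac1{2t}\int|w-z|^2\mu(\mathrm dw).$$
This follows by applying the Donsker–Varadhan inequality $\int\psi\,\mathrm d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^\psi\mathrm d\pi$ to $\psi=\ell_z$.

The same inequality, with a Gaussian reference and $\psi(x)=|x-z|^2/4t$, gives
$$\mathrm{Cost}_t(\rho,K)\ge\frac{\mathbb E|X-Z_0|^2}{4t}-\frac n2,\qquad Z_0\sim\rho,\quad X\sim K(Z_0,\cdot).\tag{A.1}$$

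Replacing $Z$ by $Z/\sqrt t$ sets $t=1$, preserves costs, and multiplies $S$ and $\theta$ by $\sqrt t$. We take $t=1$ everywhere except in B.1 and B.3.

## B LOWER BOUNDS

### B.1 PROOF OF LEMMA 5

For $\omega'$ uniform on $\mathbb S^k$ and $0<r\le1$, integration of $\sin^{k-1}$ gives the cap bounds
$$(r/4)^k\le\mathbb P(|\omega'-\omega|\le r)\le(2r)^k.\tag{B.1}$$
Choose $c_0$ so that $9\delta\le1$ and $23\epsilon\le1$. Fix $z=(r\omega,h)$ in $\Omega\cap\operatorname{supp}\sigma_1$.

**The value on the ring.** Put $v=s(\omega,-1)$. For $w=(r'\omega',h')$,
$$v\cdot(w-z)=s\big[\kappa(w)-\kappa(z)-\tfrac12r'|\omega'-\omega|^2\big].$$
On the part of the ring with $|\omega'-\omega|\le9\delta$, this is at most $4\epsilon s=M/4$. On the rest of the ring, $r'\ge a/2$ gives $\frac12r'|\omega'-\omega|^2\ge20\epsilon$, so the expression is at most $-M$. It is also at most $-M$ on the tip and the far ring. Everywhere, it is at most $s\kappa(w)+M/8$. By (F3), (B.1) and the hypothesis on $\beta$,
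$$e^{-f(z)}\le\alpha\big[e^{M/4}(18\delta)^k+2e^{-M}\big]\le3\alpha\,18^ke^{-3M/4}.$$
Hence $f(z)\ge\log(1/\alpha)+3M/4-3n$.

**The value just inside.** Let $\tilde\sigma_2$ be $\sigma_2$ conditioned on $|\omega'-\omega|\le\delta$, and let $\mu=\frac34\sigma_0+\frac14\tilde\sigma_2$. Its mean is $z'=(a\gamma\omega,\ a+20\epsilon)$ for some $\gamma\in[1-\delta^2/2,1]$. Since $a\delta^2=\epsilon$, we have $|z-z'|\le23\epsilon$. Convexity of relative entropy and (B.1) give
$$\mathrm{KL}(\mu\|\pi)\le\log(1/\alpha)+n+\tfrac k4\log(4/\delta)\le\log(1/\alpha)+M/4+2n.$$
The variance of $\mu$ is at most $36n$. By (F4), $f(z')\le\log(1/\alpha)+M/4+2n+18n/t$.

Finally, (F2) gives
$$23\epsilon\,|\theta(z)|\ge f(z)-f(z')-\frac1{2t}\ge\frac M2-5n-\frac{19n}t\ge\frac M4.\qquad\square$$

### B.2 THE LOWER BOUND IN THEOREM 1

The score of a mixture is a conditional average of the component scores. Convex moments of the score are therefore bounded by the mixture of the component moments.

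On either ring, the score has norm at most
$$\epsilon^{-1}\big(|\varphi'/\varphi|(U_1)+|\varphi'/\varphi|(U_2)\big)+2k/a,$$
and $2k/a\le1/\epsilon$. The score of the tip has fourth moment at most $Cn^4\epsilon^{-4}$, and the tip has weight $e^{-n}$. Thus, for an absolute constant $C_1$,
$$\mathbb E_\sigma|S_\sigma|^4\le(C_1/\epsilon)^4.\tag{B.2}$$

For $n\ge3$, take $\pi=\sigma$ with $\epsilon=C_1/L$. If $C_0$ is large, then $\epsilon\le c_0/\sqrt n$, $M\ge\frac k4\log L$, and $M\ge160n$. Lemma 5 applies with $\beta=0$.

Let $\rho$ and $K$ be as in the theorem. With probability at least $1-2e^{-3}-1/2\ge0.4$, the output $m_1(X)$ lies on the ring. Both $m_1(X)$ and $Z_0$ lie in the ball of radius $6\sqrt n$. On this event,
$$|X-Z_0|\ge|\theta(m_1(X))|-12\sqrt n\ge\frac M{200\epsilon}.$$
By (A.1), the cost is at least $cM^2/\epsilon^2\ge c(n-2)^2L^2\log^2L$.

For $n\le2$, take $\pi=\mathcal N(0,4L^{-2}\mathrm{Id})$, so that $\mathbb E|S|^4\le L^4$. The compatible law has $\mathbb E|X|^2\ge L^2/4$, while $\mathbb E|Z_0|^2\le8/L^2$. By (A.1), the energy is at least $cL^2$. $\square$

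### B.3 PROOF OF THEOREM 3

Adding $u^2$ to $\Phi$, we may assume that $\Phi(u)\ge u^2$. Here $n$ is fixed.

Let $\sigma^{(j)}$ be the block with parameters $\epsilon_j,M_j,s_j$, translated by $-3je_n$. Put $\kappa_j(y,h)=|y|-h-3j$. Let $\beta_j$ have density proportional to $\exp(-1/(1-|w|^2/j^2))$ on the ball of radius $j$. Both laws are supported in the ball of radius $r_j=3j+6\sqrt n$. Define
$$\alpha_j=\epsilon_j^2/M_j^2,\qquad\tilde\pi=\sum_{j\ge1}\alpha_j(\sigma^{(j)}+\beta_j),\qquad\pi=\tilde\pi/\tilde\pi(\mathbb R^n).$$
Choose the $\epsilon_j$ in succession, so small that:

1. $\alpha_j\le2^{-j}e^{-r_j^3}$ and $M_j\ge j$;
2. $\alpha_j\big(\mathbb E_{\sigma^{(j)}}\Phi(|S_{\sigma^{(j)}}|)+\mathbb E_{\beta_j}\Phi(|S_{\beta_j}|)\big)\le2^{-j}$;
3. $2e^{-s_j}\le\frac12\alpha_je^{-2M_j}$;
4. $2\alpha_je^{2s_ir_j}\le2^{-j}\alpha_ie^{-2M_i}$ for all $i<j$.

Condition 2 can be met because (B.2) and the growth of $\Phi$ give $\mathbb E_\sigma\Phi(|S_\sigma|)=o(\epsilon^{-2}\log^2(1/\epsilon))$, while $M\asymp\log(1/\epsilon)$. Condition 3 can be met because its right side is bounded below by a power of $\epsilon_j$, while $s_j\ge1/(16\epsilon_j)$.

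The blocks form a locally finite family. For each order, the derivatives of the $\beta_j$ are bounded uniformly in $j$. Hence $\pi$ has a smooth, strictly positive density. Conditions 1 and 2 give the stated moments and $\tilde\pi(\mathbb R^n)\le2$.

Fix $j$. We have $\kappa_j\le-1$ on the supports of $\sigma^{(i)}$ for $i<j$, and of $\beta_i$ for $i\le j$. For $i>j$, we have $\kappa_j\le2r_i$ on both supports. Conditions 3 and 4 therefore give
$$\int e^{s_j\kappa_j}\,\mathrm d(\tilde\pi-\alpha_j\sigma^{(j)})\le\alpha_je^{-2M_j}.$$
This inequality is preserved by normalization. For any $t>0$, the translated Lemma 5 thus applies to all large $j$. Ring $j$ has $\pi$-mass at least $0.45\alpha_j$, so it contributes at least $0.45\cdot10^{-4}$ to $\mathbb E|\theta_t|^2$. The rings are disjoint, and hence $\mathbb E|\theta_t|^2=\infty$.

By (2), the compatible law has infinite second moment. Inequality (A.1) excludes every finite-cost kernel from an incoming law with finite second moment. It therefore also excludes every finite-energy diffusion. $\square$

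## C UPPER BOUNDS IN EVERY DIMENSION

### C.1 THE REGULARIZER ABOVE A BASELINE

Define
$$b(z)=-\log\int e^{-|z-w|}\pi(\mathrm dw),\qquad g=f-b+\tfrac12,\qquad D=2n+\mathbb E|S|.$$
The function $b$ is 1-Lipschitz, and $\int e^{-b}\mathrm dz=\int e^{-|z|}\mathrm dz\le(2\sqrt n)^n$. For a grid of cubes $Q$ of side $l$, it follows that
$$\sum_Q\sup_Qe^{-b}\le e^{l\sqrt n}(2\sqrt n/l)^n.\tag{C.1}$$

**Lemma 6.** *On $\Omega$, $g\ge0$ and $\operatorname{tr}\Sigma\le2+4g$. Moreover,*
$$\mathbb Ee^{g/4n}\le CD^2,\qquad\mathbb E|\theta|^2\le2+4\mathbb E[g^2|S|^2]+4n\,\mathbb Eg.$$

*Proof.* By (F1) and the Donsker–Varadhan inequality with $\psi(w)=-|w-z|$,
$$f(z)-\tfrac12\operatorname{tr}\Sigma(z)=\mathrm{KL}(e^{\ell_z}\pi\|\pi)\ge b(z)-\sqrt{\operatorname{tr}\Sigma(z)}.$$
Thus $g\ge\frac12(\sqrt{\operatorname{tr}\Sigma}-1)^2$, which gives the first two claims.

**Counting cells.** Let $R\ge1$ and use cubes of diameter $1/R$. Suppose that $z$ and $z_0$ lie in one cube and both satisfy $|\theta|\le R$. Then (F2) gives $f(z)\le f(z_0)+3/2\le\ell_{z_0}(z)+3$. By (F1), the integral of $e^f$ against $\pi$ over these points is at most $e^3$. Summing with (C.1),
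$$\int_{\{|\theta|\le R\}}e^g\,\mathrm d\pi\le e^5(2nR)^n.\tag{C.2}$$

**Integration by parts.** For $r\ge1$, let $N_r=\theta/\sqrt{1+|\theta|^2/r^2}$. As a function of $\theta$, its derivative is symmetric and lies between $0$ and $\mathrm{Id}$. Since $\nabla\theta\succeq-\mathrm{Id}$, we have $\operatorname{div}N_r\ge-n$.

Let $\phi\ge0$ be bounded and $C^1$, with $0\le\phi'\le1$. The field $V=\phi(g)N_r$ is bounded and locally Lipschitz on $\Omega$. Since $\nabla g=\theta-\nabla b$, almost everywhere
$$\operatorname{div}V\ge\phi'(g)|N_r|(|\theta|-1)-n\phi(g).$$
In particular, $\operatorname{div}V$ is bounded below.

The density $p$ vanishes almost everywhere outside the convex set $\Omega$. Shrinking toward an interior point, truncating and mollifying approximates it in $W^{1,1}$ by nonnegative functions in $C_c^\infty(\Omega)$. Integration by parts and Fatou's lemma then give
$$\mathbb E\big[\phi'(g)|N_r|(|\theta|-1)\big]\le\mathbb E\big[\phi(g)(|N_r||S|+n)\big].\tag{C.3}$$

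**The exponential moment.** For an integer $j\ge0$, take $r=1$, $\phi\le2$, and $\phi'=1$ on $[j,j+1]$. Since $|N_1|(|\theta|-1)\ge|\theta|-2$, inequality (C.3) gives $\mathbb E[|\theta|\,\mathbf 1\{j\le g<j+1\}]\le2D$. Combine this with (C.2) at $R=e^{j/2n}$. With $x=De^{-j/2n}$,
$$\pi(j\le g<j+1)\le\min\{1,\ 2x+e^5x^n\}\le Cx.$$
Summing over $j$ gives $\mathbb Ee^{g/4n}\le CnD\le CD^2$.

**The second moment.** Take $\phi(u)=B(1-e^{-u/B})$ in (C.3), and use $|N_r|(|\theta|-1)\ge\frac12|N_r|^2-\frac12$. Letting $B\to\infty$ gives
$$\tfrac12\mathbb E|N_r|^2\le\tfrac12+\tfrac14\mathbb E|N_r|^2+\mathbb E[g^2|S|^2]+n\,\mathbb Eg.$$
Since $N_r$ is bounded, we can rearrange. Then let $r\to\infty$. $\square$

By Jensen's inequality, Lemma 6 implies
$$\mathbb Eg\le Cn\log D.\tag{C.4}$$

### C.2 FROM DISPLACEMENT TO ENERGY

**Lemma 7.** *Let $\pi\ll\pi'$, and let primes denote the objects associated with $\pi'$. With expectations under $\pi$,*
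$$\mathcal E_1(\pi;m_1')\le\mathbb E|\theta'|^2+Cn\log\big(2+I(\pi)+\mathbb Eg'\big).$$

*Proof.* Let $Q(z)$ be the unit grid cube containing $z$. Given $Z\sim\pi$, draw $Z'$ from $\pi(\cdot\mid Q(Z))$ and put $X=Z'+\theta'(Z')$. Then $m_1'(X)=Z'\sim\pi$.

By (F1), the conditional density of $X$, evaluated at $X$, is $p(Z')\det\Sigma'(Z')/\pi(Q(Z'))$. The Gaussian normalizing constant contributes at most $n$ to the cost, and $\frac12|X-Z|^2\le|\theta'(Z')|^2+n$. The cost is thus at most
$$\mathbb E\log\frac{p(Z)}{\pi(Q(Z))}+\mathbb E\log\det\Sigma'+\mathbb E|\theta'|^2+2n.$$
By Lemma 6, the second term is at most $n\log(2+4\mathbb Eg')$.

For the first term, divide each unit cube into cubes $Q'$ of side $1/J$, where $J=\lceil\sqrt{1+I(\pi)}\rceil$. The logarithmic Sobolev inequality on an interval and its tensorization (Bakry et al., 2014, Chapter 5) give
$$\int_{Q'}p\log\frac{p\,|Q'|}{\pi(Q')}\le J^{-2}\int_{Q'}|S|^2p.$$
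Since $\pi(Q')\le\pi(Q)$, the first term is at most $1+n\log J$. $\square$

Taking $\pi'=\pi$ and using (C.4),
$$\mathcal E_1(\pi)\le\mathbb E|\theta|^2+Cn\log(2n+I(\pi)).\tag{C.5}$$

### C.3 PROOF OF THEOREM 2(b)

Put $u=g/4n$. Where $e^{u/4}\le DY$, we have $g^2Y^2\le Cn^2Y^2\log^2(DY)$. Elsewhere,
$$g^2Y^2\le16n^2u^2e^{u/2}/D^2\le Cn^2e^u/D^2.$$
Lemma 6 and (C.4) now give
$$\mathbb E|\theta|^2\le Cn^2\big(\mathbb E[Y^2\log^2Y]+\mathbb E[Y^2]\log^2D\big).$$
We have $D\le2n(\mathbb EY^2)^{1/2}$, and $x\mapsto x\log^2(2n\sqrt x)$ is convex on $[1,\infty)$. Hence $\mathbb E[Y^2]\log^2D\le\mathbb E[Y^2\log^2(2nY)]$. Together with (C.5), this proves (b). $\square$

**The upper bound in Theorem 1.** Suppose that $\mathbb E|S|^4\le L^4$ and $L\ge C_0\sqrt n$. The event $Y\le L^2$ contributes at most $CL^2\log^2L$ to $\mathbb E[Y^2\log^2(2nY)]$. On its complement, the integrand is at most $CY^3\le CY^4/L^2$, which contributes at most $CL^2$. This proves the bound for $n\ge3$. For $n\le2$, it follows from Theorem 2(a), which we prove next.

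## D THE PLANAR INEQUALITY

**Lemma 8 (Weak-type estimate).** *Let $n=2$. For every $R$ above an absolute constant,*
$$\pi\big(R\le\|\theta\|_\infty<2R\big)\le\frac CR\,\mathbb E\big[|S|\,\mathbf 1\{|S|>R/20\}\big]+Ce^{-R^2/64}.$$

*Proof.* In this proof, $\theta_1,\theta_2$ denote the coordinates of $\theta$. By symmetry and inner regularity, it suffices to bound $\pi(\mathcal A)$ for a compact set
$$\mathcal A\subset\{z\in\Omega:R\le\theta_2(z)<2R,\ |\theta_1(z)|\le\theta_2(z)\}.$$
On $\mathcal A$, we have $R\le|\theta|\le3R$. For $z\in\mathcal A$ and integers $j\ge1$, put
$$v_z(w)=\theta(z)\cdot(w-z),\qquad d_z(w)=\tfrac12|w-z|^2,\qquad B_j(z)=\{|v_z|+d_z\le j\}.$$
Thus $\ell_z=f(z)+v_z-d_z$.

We define a measure $\nu$ that records where $p$ drops quickly. We then show that each $z\in\mathcal A$ has enough $\nu$-mass in its boxes $B_j(z)$, and that this mass is not counted too often.

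Let $\Delta=20/R$, and let $\nu$ have density
$$\big(p(w)-3p(w+\Delta e_2)\big)_++e^{-R^2/64}p(w).$$
Then $\nu\le2\pi$ as measures. Differentiating $e^{u/\Delta}p(w+ue_2)$ in $u$ shows that, for almost every $w$,
$$p(w)-3p(w+\Delta e_2)\le3\int_0^\Delta\big(p\,|S|\,\mathbf 1\{|S|>1/\Delta\}\big)(w+ue_2)\,\mathrm du.$$
Consequently,
$$\nu(\mathbb R^2)\le\frac{60}R\,\mathbb E\big[|S|\mathbf 1\{|S|>R/20\}\big]+e^{-R^2/64}.\tag{D.1}$$

**Step 1: the boxes carry mass.** Fix $z\in\mathcal A$ and omit it from the subscripts. By (F1), $v$ has mean zero under $e^\ell\pi$, so
$$\Gamma:=\int(1-v)_+e^\ell\,\mathrm d\pi\in[1,\infty).$$
Suppose that $|w-z|\le R/4$, and put $w'=w+\Delta e_2$. For large $R$,
$$\ell(w')-\ell(w)\ge20-5-\Delta^2/2\ge10,\qquad(1-v(w))_+\le(1-v(w'))_++40.$$
Therefore
$$3\int_{|w-z|\le R/4}(1-v(w))_+e^{\ell(w)}p(w+\Delta e_2)\,\mathrm dw\le3e^{-10}(\Gamma+40)\le\Gamma/2.$$
On this disc, use $p(w)\le(p(w)-3p(w'))_++3p(w')$. Outside it, use $e^{-d}\le e^{-R^2/64}e^{-d/2}$. Since $(1-v)_+e^v\le2e^{-|v|/2}$, we obtain
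$$\Gamma\le\Gamma/2+2e^{f(z)}\int e^{-(|v|+d)/2}\,\mathrm d\nu.$$
Splitting by the value of $|v|+d$ gives
$$\sum_{j\ge1}e^{-j/2}e^{f(z)}\nu(B_j(z))\ge\tfrac18.\tag{D.2}$$

**Step 2: most of this mass belongs to one range of levels.** Define
$$F_j(w)=\max\{f(z'):z'\in\mathcal A,\ w\in B_j(z')\},$$
$$G_j(z)=\{w\in B_j(z):F_j(w)\le f(z)+21j\}.$$
With $\max\emptyset=-\infty$, the function $F_j$ is upper semicontinuous, so these sets are measurable.

Let $\tau$ be a unit vector perpendicular to $\theta(z)$. Take $w\in B_j(z)\setminus G_j(z)$, and choose $z'$ attaining $F_j(w)$. Choose a sign so that $\pm\theta(z')\cdot\tau\ge0$, and consider the end piece
$$H=\{w''\in B_j(z):\pm\tau\cdot(w''-w)\ge0\}.$$
For $w''\in H$, the component of $w''-w$ along $\theta(z)$ has size at most $2j/R$. Hence $\theta(z')\cdot(w''-w)\ge-6j$, and $v_{z'}(w'')\ge-7j$. Also $|w''-z'|\le3\sqrt{2j}$, so $d_{z'}(w'')\le9j$.

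Thus $\ell_{z'}\ge f(z)+5j$ on $H$, and (F1) gives $\pi(H)\le e^{-f(z)-5j}$. End pieces with the same sign are nested, and each contains its point $w$. It follows that
$$\pi\big(B_j(z)\setminus G_j(z)\big)\le2e^{-f(z)-5j}.$$
Since $\nu\le2\pi$ and $4\sum_{j\ge1}e^{-11j/2}\le1/16$, inequality (D.2) yields
$$\sum_{j\ge1}e^{-j/2}e^{f(z)}\nu(G_j(z))\ge\tfrac1{16}.\tag{D.3}$$

**Step 3: bounded overlap.** Fix $w$ and $j$, and let $\mathcal Z=\{z\in\mathcal A:w\in G_j(z)\}$. We claim that
$$\int_{\mathcal Z}e^f\,\mathrm d\pi\le Cj^4.\tag{D.4}$$
For $z\in\mathcal Z$,
$$|z-w|\le\sqrt{2j},\qquad|v_z(w)|\le j,\qquad F_j(w)-21j\le f(z)\le F_j(w).$$
We can therefore divide $\mathcal Z$ into at most $Cj^4$ classes with the following properties. Each class has diameter at most one. Within it, $f(z)$ and $v_z(w)$ vary by at most one, and $\theta_2(z)$ varies by at most $R/j$.

In the closure of a class, let $z_+$ and $z_-$ maximize and minimize the slope $\theta_1/\theta_2$. Given $z$ in the class, choose $z_*\in\{z_+,z_-\}$ according to the sign of the first coordinate of $z-w$. Then
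$$\frac{\theta(z_*)\cdot(z-w)}{\theta_2(z_*)}\ge\frac{\theta(z)\cdot(z-w)}{\theta_2(z)}=\frac{-v_z(w)}{\theta_2(z)}.$$
The ratio $\theta_2(z_*)/\theta_2(z)$ is within $1/j$ of one, and $|v_z(w)|\le j$. Hence $\theta(z_*)\cdot(z-w)\ge-v_z(w)-1$, and
$$v_{z_*}(z)=\theta(z_*)\cdot(z-w)+v_{z_*}(w)\ge-2.$$
This gives $\ell_{z_*}(z)\ge f(z)-4$. On the class, $e^f\le e^4(e^{\ell_{z_+}}+e^{\ell_{z_-}})$. By (F1), its integral is at most $2e^4$, which proves (D.4).

Finally, integrate (D.3) over $z\in\mathcal A$ against $\pi$. Tonelli's theorem and (D.4) give
$$\pi(\mathcal A)\le C\sum_{j\ge1}j^4e^{-j/2}\,\nu(\mathbb R^2).$$
The lemma follows from (D.1). $\square$

Steps 2 and 3 both use the fact that there is only one tangential direction.

**Proof of Theorem 2(a).** For $n=2$, multiply Lemma 8 by $R^2$ and sum over large dyadic $R$. The dyadic numbers below $20|S|$ sum to at most $40|S|$, so $\mathbb E|\theta|^2\le C(1+I(\pi))$. For $n=1$, apply this bound to $\pi\otimes\mathcal N(0,1)$. Its mean map acts coordinatewise, and its Fisher information is $I(\pi)+1$. Inequality (C.5) completes the proof. $\square$

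## E PROOF OF PROPOSITION 4

We have $\pi\le2\pi'$ and $\|\nabla p'\|_1\le\|\nabla p\|_1$. Applying (C.4) to $\pi'$ gives $\mathbb E_\pi g'\le Cn\log D$.

Let $x=z+\theta'(z)$, so that $\ell'_z(w)=f'(z)+\frac12|\theta'(z)|^2-\frac12|x-w|^2$. In (F1) for $\pi'$, keep only the smoothed component and integrate out its Gaussian noise:
$$1\ge\lambda\,2^{-n/2}e^{f'(z)+|\theta'(z)|^2/2}\int e^{-|x-w|^2/4}\pi(\mathrm dw).$$
On the unit cube $Q(z)$, we have $|x-w|^2\le\frac32|\theta'(z)|^2+3n$. Since $f'\ge b'-\frac12$,
$$\tfrac18|\theta'(z)|^2\le\log(1/\lambda)+2n-b'(z)-\log\pi(Q(z)).$$
By Jensen's inequality and (C.1), the last two terms together have $\pi$-expectation at most
$$\log\sum_Q\sup_Qe^{-b'}\le Cn\log(2n).$$
Lemma 7 now gives the energy bound.

For the second bound, write $m_1'=(1-\zeta)m_1+\zeta\tilde m$. Here $\tilde m$ is the mean map of $\pi*\mathcal N(0,\mathrm{Id})$, and $\zeta(x)$ is the conditional probability of that component. With $p_s=p*\mathcal N(0,s\,\mathrm{Id})$, we have $\zeta p_1\le2\lambda p_2$.

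The residuals $x-m_1(x)$ and $x-\tilde m(x)$ are conditional means of standard Gaussian noise, under $p_1$ and $p_2$ respectively. Cauchy–Schwarz and Jensen's inequality give
$$\int\zeta^2|m_1-x|^2p_1\le\sqrt{2\lambda}\,\sqrt3\,n,\qquad\int\zeta^2|\tilde m-x|^2p_1\le2\lambda n.$$
Since $m_1'-m_1=\zeta(\tilde m-m_1)$, the claim follows. $\square$

## F RELATED WORK

**Compatible laws and denoising bias.** The compatibility condition and the objective (1) are those of PTM, whose diffusion objective comes from entropic Action Matching (Neklyudov et al., 2023). PTM characterizes minimizers conditionally on finiteness, without estimating their energy in terms of the posterior. Beyler and Bach (2025) and Liang (2025) study the output error of denoisers on Gaussian-noised inputs. We require the correct output and measure the necessary change of input.

**Implicit regularizers.** Gribonval (2011) represented the mean map as a proximal operator. Pritchard and Parhi (2025) established weak convexity of its regularizer. Liang et al. (2026) collect the facts behind (F1)–(F4) and relate $\theta_t$ at the true signal to the bias of plug-and-play reconstruction. They also show that $\theta_t\to-S$ as $t\to0$ for smooth priors. Theorems 2 and 3 determine in which dimensions the comparison of $\theta_t$ with the score holds in mean square at fixed $t$, up to an additive $C/t$.

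**Cramér transforms.** The function $f$ is a Gaussian-localized Cramér transform. For log-concave measures, Giannopoulos and Tziotziou (2025) prove that the ordinary Cramér transform has an exponential moment at scale $n$. Pafis (2026) studies its moments on convex bodies. The exponential bound in Lemma 6 is an analogue with a score condition in place of log-concavity. Our main estimates concern the gradient.

**Techniques.** The count (C.2) follows the idea of Shtarkov's (1987) normalizing sum, and (C.3) is the classical vector-field proof of Hardy's inequality. Lemma 7 uses the block coupling of Carlier et al. (2017). The boxes in Lemma 8 are in the spirit of cap coverings (Bárány and Larman, 1988). The geometry of the block recalls Kruskal's (1969) discontinuous convex envelope in three dimensions.
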